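# CHARACTERIZATIONS OF FULL STABILITY IN DISJUNCTIVE OPTIMIZATION UNDER JOINT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full Lipschitzian stability of local minimizers in finite-dimensional parametric programs with $\mathcal C^2$ data whose constraint set is a finite, possibly nonconvex, union of convex polyhedra. The only further assumption is nondegeneracy of the constraints with respect to the decision and parameter variables taken together. It holds automatically when the parameters include right-hand side perturbations, and it does not entail prox-regularity or uniqueness of multipliers. Under this assumption we prove that full stability is equivalent to the conjunction of three conditions on the data: the linearized problem has a Lipschitzian solution map with nonempty convex values, a rank condition holds on the strata of its optimal cone, and a strong second-order condition holds on the same strata. The criterion extends to composite problems with nonconvex piecewise linear outer functions.

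**Key words.** variational analysis, parametric optimization, disjunctive programming, complementarity constraints, full stability, degeneracy, constant rank

**AMS subject classifications.** 49J52, 90C30, 90C31, 90C33

## 1. Introduction.

A local minimizer is *fully stable* if it responds in a single-valued Lipschitzian way to changes of the model parameters combined with linear perturbations of the cost. Levy, Poliquin, and Rockafellar [9] introduced this property as an extension of *tilt stability* [16] and gave a coderivative test for it in the prox-regular case. Mordukhovich, Rockafellar, and Sarabi [14] made the test explicit for the programs

$$\text{minimize }\ \varphi_0(x,w)-\langle v,x\rangle\ \text{ over } x\in\mathbb R^n\ \text{ subject to }\ \Phi(x,w)\in Z\subset\mathbb R^m,\tag{1.1}$$

with parameters $(w,v)\in\mathbb R^d\times\mathbb R^n$. Their main result [14, Theorem 6.6] equates full stability with a strong second-order condition under two hypotheses: $Z$ is a *convex* polyhedron, and the constraints are *nondegenerate with respect to $x$*. The second hypothesis is called there the polyhedral constraint qualification (PCQ).

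Later characterizations cover nondegenerate problems with convex cone reducible sets [13] or convex piecewise linear terms [15]. Mordukhovich and Nghia [12] treated degenerate nonlinear programs under the Mangasarian–Fromovitz condition together with Janin's constant rank constraint qualification (CRCQ) [6]. Benko and Rockafellar [1] related full stability, combined with prox-regularity, to variational sufficiency. In a neighboring line of work, Klatte and Kummer [8] characterized Lipschitzian behavior of stationary points of canonically perturbed nonlinear programs by a limiting condition.

These results do not reach *disjunctive programs*, in which $Z$ is a finite union of convex polyhedra. Such programs include those with complementarity, switching, vanishing, and cardinality constraints, and they need not be prox-regular even at fully stable solutions. The available results for them include sufficient conditions for stability [19], upper Lipschitz and Hölder estimates [3], and optimality theory under nondegeneracy [11]. For complementarity constraints there are also characterizations of Kojima's strong stability, which concerns continuous dependence of stationary points [4, 7]. We know of no earlier characterization of full stability for degenerate disjunctive programs in terms of their data.

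Our goal is to give one, and thereby to remove both convexity and PCQ from [14, Theorem 6.6]. We assume only *joint nondegeneracy*, that is, PCQ with the Jacobian in $x$ replaced by the Jacobian in $(x,w)$. It follows from PCQ, and it holds for every program whose parameters include right-hand side perturbations. Theorem 5.1 states that under joint nondegeneracy full stability is *equivalent* to three conditions: stability of the linearized problem, a rank condition, and a strong second-order condition. The last two are imposed on the strata of the optimal cone of the linearized problem, and not on the convex pieces of $Z$. Full stability of all the pieces is neither necessary nor sufficient.

The paper is arranged as follows. Section 2 develops the polyhedral geometry that we need. Section 3 formulates the three conditions and shows that the first is necessary. Section 4 proves the necessity of the other two and establishes a *midpoint estimate*, which takes over the role of convexity. Section 5 contains the main theorem, its corollaries, and examples. The last step of the proof there follows the continuous selection method of Liu [10] and of Ralph and Dempe [17]. Section 6 deals with composite problems.

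We write $\mathbb B$ for the closed unit ball, $\mathbb B_r(x)$ for the closed ball of radius $r$ at $x$, and $T_\Omega(z)$ for the tangent cone to $\Omega$ at $z$. The polar of a cone $K$ is $K^\circ$. For a matrix $A$, the symbols $A^*$, $\operatorname{rge}A$, and $A^{-1}L$ denote its transpose, its range, and the preimage of $L$. The orthogonal projector onto $L^\perp$ is $P_L$.

## 2. Tools of polyhedral analysis.

A *disjunctive cone* is a finite union $C=\bigcup_iC_i$ of convex polyhedral cones. Its *lineality space* is $\operatorname{lin}C:=\{l\mid C+\mathbb Rl\subset C\}$. For $z\in C$ we have $T_C(z)=\bigcup_{i:\,z\in C_i}(C_i+\mathbb Rz)$. Hence $C$ has finitely many tangent cones, all of them disjunctive, and

$$\operatorname{lin}C+\mathbb Rz\subset\operatorname{lin}T_C(z),\qquad C\text{ and }T_C(z)\text{ coincide near }z.\tag{2.1}$$

It follows that

$$y\in C\ \text{ and }\ T_C(y)=T_C(z)\quad\text{for all }y\in\operatorname{lin}T_C(z)\text{ near }z.\tag{2.2}$$

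Moreover, the tangent cone to $T_C(z)$ at any of its points $y$ equals $T_C(z+ty)$ for small $t>0$, so it is again a tangent cone to $C$.

We use three standard facts. The first is *Hoffman's bound* [5]. If $\Omega$ is a finite union of convex polyhedra and $\Gamma$ is an affine mapping with $\Gamma^{-1}\Omega\ne\emptyset$, then there is $\gamma$ such that

$$\operatorname{dist}(u;\Gamma^{-1}\Omega)\le\gamma\operatorname{dist}(\Gamma u;\Omega)\tag{2.3}$$

whenever the right-hand side is small. Indeed, the pieces of $\Omega$ that miss $\operatorname{rge}\Gamma$ are at a positive distance from it, and [5] applies to the others. If $\Gamma$ is linear and $\Omega$ is a cone, then (2.3) holds for all $u$.

The second fact comes from Fourier–Motzkin elimination. A nonempty closed set defined by homogeneous linear inequalities, Boolean operations, and quantifiers is a disjunctive cone.

The third fact concerns a continuous mapping on a convex set that agrees at each point with one of finitely many $\sigma$-Lipschitz mappings. Such a *continuous selection* is $\sigma$-Lipschitz; see [20, Chapter 4].

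Given a disjunctive cone $T\subset\mathbb R^m$, a matrix $A\in\mathbb R^{m\times n}$, and $c\in\mathbb R^n$, put

$$S(p):=\operatorname{argmin}\{\langle c,u\rangle\mid p+Au\in T\},\qquad E:=\{z\mid0\in S(z)\},\tag{2.4}$$

and let $\psi(p)$ be the optimal value in (2.4). We call $E$ the *optimal cone* of the triple $(T,A,c)$.

**DEFINITION 2.1 (stable triples and fibered cones).** *A mapping $F\colon\mathbb R^m\rightrightarrows\mathbb R^n$ is* regular with constant $\kappa>0$ *if its values are nonempty and convex and $F(p)\subset F(p')+\kappa\|p-p'\|\mathbb B$ for all $p,p'$. The triple $(T,A,c)$ is* stable *if $S$ is regular. A disjunctive cone $C$ is* fibered *(with respect to $A$) if the mapping $F_C(p):=\{u\mid p+Au\in C\}$ is regular.*

Fibered cones are nonconvex in general, but they behave like convex cones in the directions of $\operatorname{rge}A$.

**LEMMA 2.2 (geometry of fibered cones).** *Let $C$ be fibered. Then the following hold:*

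(i) *If $Au\in C$, then $C+\mathbb R_+Au\subset C$.*

(ii) *Every tangent cone to $C$ is fibered.*

(iii) *Let $\zeta^\pm\in C$ satisfy $\zeta^+-\zeta^-\in\operatorname{rge}A+\operatorname{lin}C$, and let $\zeta$ be their midpoint. Then $\zeta\in C$. The cone $C':=T_C(\zeta)$ contains $\zeta^+-\zeta^-$ in its lineality space, and it contains all points of $C$ near $\zeta^+$ or $\zeta^-$.*

*Proof.* (i) Let $p\in C$ and $s\ge1$. Since $su\in F_C(0)$, there is $u_s\in F_C(p)$ with $\|u_s-su\|\le\kappa\|p\|$. As $0\in F_C(p)$, convexity gives $u_s/s\in F_C(p)$. Letting $s\to\infty$ yields $p+Au\in C$, and $u$ may be replaced by any nonnegative multiple.

(ii) We have $u\in F_{T_C(z)}(p)$ if and only if $tu\in F_C(z+tp)$ for all small $t>0$. Hence the values of $F_{T_C(z)}$ are convex. Given such a $u$ and any $p'$, choose $u_t$ with $tu_t\in F_C(z+tp')$ and $\|u_t-u\|\le\kappa\|p-p'\|$. By (2.1), $u_t\in F_{T_C(z)}(p')$ for small $t$. This proves the Lipschitz inclusion. Nonemptiness follows by taking $p=0$ and $u=0$.

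(iii) Write $e:=\zeta^+-\zeta^-=Ah+l$ with $l\in\operatorname{lin}C$. Since $0,h\in F_C(\zeta^-)$, the points $\zeta_s:=\zeta^-+se$, $s\in[0,1]$, lie in $C$. For $0<s<1$ we get $\pm Ah\in T_C(\zeta_s)$, so $e\in\operatorname{lin}T_C(\zeta_s)$ by (i) and (ii). By (2.1) and (2.2), the cone $T_C(\zeta_s)$ is locally constant in $s\in(0,1)$ and therefore equals $C'$.

The cone $C_1:=T_C(\zeta^-)$ contains $Ah$, so $C_1+\mathbb R_+e\subset C_1$ by (i) and (ii). For $y\in C_1$ and small $s,t>0$, the point $\zeta_s+ty$ thus lies in $C_1$ and near $\zeta^-$, hence in $C$. This gives $y\in T_C(\zeta_s)=C'$. So $C_1\subset C'$, and (2.1) proves the last claim for $\zeta^-$. The case of $\zeta^+$ is symmetric. ∎

**LEMMA 2.3 (optimal cones of stable triples).** *Let $(T,A,c)$ be stable. Then $E\subset T$ is a fibered disjunctive cone with $F_E=S$ and $\operatorname{lin}T\subset\operatorname{lin}E$. The function $\psi$ is Lipschitz continuous and positively homogeneous, it vanishes on $E$, and for some $\gamma>0$ we have*

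$$\psi(p+Au)=\psi(p)-\langle c,u\rangle,\qquad \operatorname{dist}(0;S(z))\le-\gamma\psi(z)\ \text{ for }z\in T.\tag{2.5}$$

*If $z\in E$ and $L=\operatorname{lin}T_E(z)$, then $c\perp A^{-1}L$. Consequently the set*

$$\Lambda_L:=\{\lambda\in L^\perp\mid c+A^*\lambda=0\}$$

*is nonempty.*

*Proof.* Clearly $S(p+Au+l)=S(p)-u$ for $l\in\operatorname{lin}T$. This gives $F_E=S$, the inclusion of the lineality spaces, and the identity in (2.5). Homogeneity of $\psi$ is evident, and its Lipschitz continuity follows from that of $S$. We have $\psi\le0$ on $T$ and $E=\{z\in T\mid\psi(z)=0\}$.

By elimination, both $E$ and $\Omega:=\{(z,\psi(z))\mid z\in T\}$ are disjunctive cones. Applying (2.3) with $\Gamma z=(z,0)$ bounds $\operatorname{dist}(z;E)$ by a multiple of $-\psi(z)$ on $T$. Since $\operatorname{dist}(0;S(z))\le\kappa\operatorname{dist}(z;E)$, the inequality in (2.5) follows.

Finally, if $Au\in L$, then $z+tAu\in E$ for small $t>0$, and so $\langle c,u\rangle=0$ by (2.5). Thus $c\in(\ker P_LA)^\perp=\operatorname{rge}A^*P_L$. ∎

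## 3. Full stability and the linearized problem.

Let $\varphi\colon\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous and finite at $(\bar x,\bar w)$. Denote by $m_\nu(w,v)$ and $M_\nu(w,v)$ the optimal value and the solution set in the problem of minimizing $\varphi(x,w)-\langle v,x\rangle$ over $x\in\mathbb B_\nu(\bar x)$.

**DEFINITION 3.1 (full stability [9]).** *The point $\bar x$ is* fully stable *for $(\bar w,\bar v)$ if there is $\nu>0$ such that $M_\nu(\bar w,\bar v)=\{\bar x\}$ and both $M_\nu$ and $m_\nu$ are single-valued and Lipschitz continuous near $(\bar w,\bar v)$.*

In this case we write $M_\nu(w,v)=\{x(w,v)\}$. The radius $\nu$ may always be decreased. The concave function $m_\nu(w,\cdot)$ has the continuous supergradient $-x(w,\cdot)$, which is therefore its gradient.

Suppose that $x(w,\cdot)$ is $\sigma$-Lipschitz on an open ball $V$. Take $v\in V$ and $y\in\mathbb B_\nu(\bar x)$ such that $v+h\in V$, where $h:=(y-x(w,v))/\sigma$. Then

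$$\varphi(y,w)-\langle v+h,y\rangle\ge m_\nu(w,v+h)\ge m_\nu(w,v)-\langle h,x(w,v)\rangle-\tfrac\sigma2\|h\|^2 .$$

This yields the well-known growth estimate (cf. [14, Theorem 3.7])

$$\varphi(y,w)-\langle v,y\rangle\ge m_\nu(w,v)+\tfrac1{2\sigma}\|y-x(w,v)\|^2.\tag{3.1}$$

Problem (1.1) corresponds to $\varphi=\varphi_0+\delta_Z\circ\Phi$, where $\delta_Z$ is the indicator function of $Z$. From now on $Z$ is a finite union of convex polyhedra, $\varphi_0$ and $\Phi$ are $\mathcal C^2$ around $(\bar x,\bar w)$, and $\bar z:=\Phi(\bar x,\bar w)\in Z$. Put

$$T:=T_Z(\bar z),\qquad A:=\nabla_x\Phi(\bar x,\bar w),\qquad c:=\nabla_x\varphi_0(\bar x,\bar w)-\bar v,$$

$$H(\lambda):=\nabla^2_{xx}\big(\varphi_0+\langle\lambda,\Phi\rangle\big)(\bar x,\bar w).$$

The *joint nondegeneracy condition* (JNC) is

$$\operatorname{rge}\nabla\Phi(\bar x,\bar w)+\operatorname{lin}T=\mathbb R^m,\tag{3.2}$$

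where $\nabla\Phi$ is the Jacobian in $(x,w)$. For convex $Z$, replacing this Jacobian by $A$ gives exactly PCQ.

Let $S$, $\psi$, and $E$ be as in (2.4). If the triple $(T,A,c)$ is stable, put $L(z):=\operatorname{lin}T_E(z)$ for $z\in E$, and let $\mathcal L$ be the finite family of these subspaces.

**DEFINITION 3.2 (the three conditions).**

(a) *The* linearized stability condition *(LSC) holds if $(T,A,c)$ is stable.*

(b) *Given LSC, the* optimal rank condition *(ORC) holds if*

$$\dim\big(\nabla_x\Phi(x,w)^{-1}L(z)\big)=\dim\big(A^{-1}L(z)\big)$$

*for all $(x,w)$ near $(\bar x,\bar w)$ such that $z:=\Phi(x,w)-\bar z\in E$.*

(c) *Given LSC, the* disjunctive strong second-order condition *(DSSOC) holds if*

$$\langle u,H(\lambda)u\rangle>0\quad\text{whenever }L\in\mathcal L,\ \lambda\in\Lambda_L,\ 0\ne u\in A^{-1}L.$$

*In the rest of this section, in section 4, and in the proof of Theorem 5.1 we assume JNC and normalize the data as follows.* By translation, and by absorbing $\bar v$ into $\varphi_0$, we make $\bar x,\bar w,\bar v,\bar z$ equal to zero. The word "small" then means sufficiently close to the origin. Since the question is local, we take $Z=T$.

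Next we replace $\Phi(x,w)$ by $\Phi(x,w)+l$, where $l\in\operatorname{lin}T$ is an additional parameter. This changes neither the feasible sets nor the three conditions, and it makes $\nabla\Phi(0,0)$ surjective. By the Lyusternik–Graves theorem [2] there is $\beta$ such that, for small $(x,w)$ and $z$, the matrix $\nabla\Phi(x,w)$ has a right inverse of norm at most $\beta$, and

$$\Phi(x',w')=z\ \text{ for some }(x',w')\text{ with }\ \|(x',w')-(x,w)\|\le\beta\|z-\Phi(x,w)\|.\tag{3.3}$$

We abbreviate

$$J(x,w,v):=\varphi_0(x,w)-\langle v,x\rangle,\qquad X(w):=\{x\mid\Phi(x,w)\in E\}.$$

**LEMMA 3.3 (reduction to the optimal cone).** *Let LSC hold with constant $\kappa$. Then the following hold:*

(i) $\operatorname{dist}(x;X(w))\le2\kappa\operatorname{dist}(\Phi(x,w);E)$ *for small $(x,w)$.*

(ii) *If $(x,w,v)$ is small and $\Phi(x,w)\in T\setminus E$, then some $x'\in X(w)$ with $\|x'-x\|\le2\kappa\|\Phi(x,w)\|$ satisfies $J(x',w,v)<J(x,w,v)$.*

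(iii) *For each $\varepsilon>0$ we have $|\varphi_0(x,w)-\varphi_0(y,w)|\le\varepsilon\|x-y\|$ whenever $x,y\in X(w)$ and $(x,y,w)$ is small.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a ball around the origin on which $\kappa\|\nabla_x\Phi-A\|\le\vartheta:=\varepsilon/(1+\varepsilon)$. Starting from $x_0=x$, put $x_{j+1}=x_j+u_j$, where $u_j$ is the least-norm element of $S(\Phi(x_j,w))$. Then $\|u_j\|\le\kappa\operatorname{dist}(\Phi(x_j,w);E)$ and $\Phi(x_j,w)+Au_j\in E$. Hence $\|u_{j+1}\|\le\vartheta\|u_j\|$ as long as the iterates stay in the ball, which they do for small $(x,w)$. They converge to a point $x'\in X(w)$ with $\|x'-x-u_0\|\le\varepsilon\|u_0\|$. This proves (i).

In (ii) we have $u_0\ne0$, and (2.5) gives $\langle c,u_0\rangle=\psi(\Phi(x,w))\le-\|u_0\|/\gamma$. On a neighborhood where $\|\nabla_xJ-c\|\le\varepsilon$ we obtain

$$J(x',w,v)-J(x,w,v)\le\big(-\gamma^{-1}+\varepsilon\|c\|+2\varepsilon\big)\|u_0\|,$$

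which is negative for a small enough $\varepsilon$.

For (iii), write $\Phi(y,w)=\Phi(x,w)+A(y-x)+r$, where $r=o(\|y-x\|)$ as $(x,y,w)\to0$. Since $\psi$ is Lipschitz and vanishes at both values of $\Phi$, (2.5) gives $\langle c,y-x\rangle=o(\|y-x\|)$. The claim follows because $\nabla_x\varphi_0(0,0)=c$. ∎

The next result gives the necessity of LSC. Its uniformity at nearby points is needed later for ORC.

**PROPOSITION 3.4 (linearizations of fully stable problems).** *Let $\bar x=0$ be fully stable, and let $D\subset T$ be a disjunctive cone such that $\Phi(x(w,v),w)\in D$ for all small $(w,v)$. Then there is $\kappa$ such that, for all small $(w_0,v_0)$, the triple $(T_D(z_0),A_0,c_0)$ is stable with constant $\kappa$. Here*

$$x_0=x(w_0,v_0),\quad z_0=\Phi(x_0,w_0),\quad A_0=\nabla_x\Phi(x_0,w_0),\quad c_0=\nabla_xJ(x_0,w_0,v_0).$$

*In particular, LSC holds.*

*Proof.* Put $C:=T_D(z_0)$ and $B_0:=\nabla_w\Phi(x_0,w_0)$, and let $S_0$ be the solution map of the triple. Let $\sigma$ be a Lipschitz constant of $x(\cdot,\cdot)$. By the Arzelà–Ascoli theorem there is a sequence $t\downarrow0$ along which

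$$t^{-1}\big[x(w_0+t\omega,v_0+t\eta)-x_0\big]\to\xi(\omega,\eta)$$

locally uniformly, where $\xi$ is $\sigma$-Lipschitz. All limits below are taken along this sequence. We claim that for each $\omega$

$$S_0(B_0\omega)=\operatorname{cl}\xi(\omega,\mathbb R^n),\ \text{ and this set is convex}.\tag{3.4}$$

Passing to the limit in the constraint gives $B_0\omega+A_0\xi(\omega,\eta)\in C$. Let $u$ be any vector with $B_0\omega+A_0u\in C$. By (3.3) there are

$$(x_t,w_t)=(x_0,w_0)+t(u,\omega)+O(t^2)\quad\text{with}\quad\Phi(x_t,w_t)=z_0+t(A_0u+B_0\omega)\in D.$$

The minimizer $y_t(\eta):=x(w_t,v_0+t\eta)$ equals $x_0+t\xi(\omega,\eta)+o(t)$, locally uniformly in $\eta$. Comparing its cost with that of $x_t$ and dividing by $t$, we get $\langle c_0,\xi(\omega,\eta)\rangle\le\langle c_0,u\rangle$. Hence the closed set $S_0(B_0\omega)$ contains $\operatorname{cl}\xi(\omega,\mathbb R^n)$.

Now let $u\in S_0(B_0\omega)$, with $x_t,w_t,y_t$ as above. The vectors $e_t:=(y_t(0)-x_0)/t$ are bounded and satisfy $\operatorname{dist}(B_0\omega+A_0e_t;C)=O(t)$. By (2.3) they are within $O(t)$ of the feasible set of the linearized problem, so $\langle c_0,e_t\rangle\ge\langle c_0,u\rangle-O(t)$. Consequently, for some constant $\rho$,

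$$J(x_t,w_t,v_0)\le m_\nu(w_t,v_0)+\rho t^2.\tag{3.5}$$

Consider the convex functions

$$h_t(\eta):=t^{-2}\big[m_\nu(w_t,v_0)-m_\nu(w_t,v_0+t\eta)-t\langle\eta,x_0\rangle\big].$$

They vanish at zero, and their gradients $(y_t(\eta)-x_0)/t$ converge locally uniformly to $\xi(\omega,\eta)$. Thus $h_t\to h$, where $h$ is the convex function determined by $h(0)=0$ and $\nabla h=\xi(\omega,\cdot)$. In particular, $h$ does not depend on $u$.

From $m_\nu(w_t,v_0+t\eta)\le J(x_t,w_t,v_0)-t\langle\eta,x_t\rangle$ and (3.5) we obtain $h(\eta)\ge\langle\eta,u\rangle-\rho$ for all $\eta$. So $u$ lies in the domain of the conjugate $h^*$. This domain is convex, and its relative interior lies in $\operatorname{rge}\nabla h$ [18, Theorems 23.4 and 23.5]. Therefore

$$S_0(B_0\omega)\subset\operatorname{dom}h^*\subset\operatorname{cl}\xi(\omega,\mathbb R^n)\subset S_0(B_0\omega),$$

which proves (3.4).

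By (3.4), the mapping $\omega\mapsto S_0(B_0\omega)$ has nonempty convex values and is $\sigma$-Lipschitz. Let $p\mapsto(R_1p,R_2p)$ be a right inverse of $(A_0,B_0)$ of norm at most $\beta$. Then $S_0(p)=S_0(B_0R_2p)-R_1p$, so $\kappa=\beta(1+\sigma)$ works. The last claim is the case $D=T$ and $(w_0,v_0)=0$. ∎

**LEMMA 3.5 (points of $X(w)$ are minimizers for small tilts).** *Let $\bar x=0$ be fully stable. Then $x(w,v)\in X(w)$ for small $(w,v)$. Conversely, for each $\varepsilon>0$, every small $(x,w)$ with $x\in X(w)$ satisfies $x=x(w,v)$ for some $v\in\varepsilon\mathbb B$.*

*Proof.* The first assertion follows from Proposition 3.4 and Lemma 3.3(ii). For the second we may take $\varepsilon$ small. Suppose that it fails along $(x_k,w_k)\to0$ with $x_k\in X(w_k)$.

Let $v_k$ maximize $m_\nu(w_k,v)+\langle v,x_k\rangle$ over $v\in\varepsilon\mathbb B$, and put $y_k:=x(w_k,v_k)\in X(w_k)$. The gradient $x_k-y_k$ of this function at $v_k$ is nonzero, so $v_k=\varepsilon(x_k-y_k)/\|x_k-y_k\|$. Optimality of $y_k$ gives

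$$\varepsilon\|x_k-y_k\|\le\varphi_0(x_k,w_k)-\varphi_0(y_k,w_k)\le\varphi_0(x_k,w_k)-m_\nu(w_k,0)\to0.$$

Hence $y_k\to0$, and the first inequality contradicts Lemma 3.3(iii) applied with $\varepsilon/2$. ∎

## 4. Rank conditions and second-order estimates.

We first show that the rank condition is forced by full stability.

**PROPOSITION 4.1 (necessity of ORC).** *If $\bar x=0$ is fully stable, then ORC holds.*

*Proof.* By Lemma 3.5, Proposition 3.4 applies with $D=E$. Fix $\varepsilon>0$ such that its conclusion, and the Lipschitz continuity of $x(\cdot,\cdot)$, hold for tilts of norm less than $2\varepsilon$ and small $w$. Take a small $(x_0,w_0)$ with $z_0:=\Phi(x_0,w_0)\in E$, and put

$$C:=T_E(z_0),\qquad L:=\operatorname{lin}C,\qquad A_0:=\nabla_x\Phi(x_0,w_0).$$

Since $\mathcal L$ is finite and rank is lower semicontinuous, $\dim A_0^{-1}L\le\dim A^{-1}L$. We prove the reverse inequality.

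The set $V_0:=\{v\mid\|v\|<2\varepsilon,\ x(w_0,v)=x_0\}$ is convex, and it is nonempty by Lemma 3.5. For $v\in V_0$ put $c_v:=\nabla_x\varphi_0(x_0,w_0)-v$. The triple $(C,A_0,c_v)$ is stable, with a constant $\kappa$ independent of $x_0,w_0,v$. Let $S_v$ be its solution map and $E_v$ its optimal cone. The form $\langle c_v,\cdot\rangle$ is nonnegative on $A_0^{-1}C$, and $S_v(0)$ is its zero set there.

Choose $\hat v$ in the relative interior of $V_0$, and consider the closed convex cone $K:=S_{\hat v}(0)$. For $u\in K$, the affine function $v\mapsto\langle c_v,u\rangle$ is nonnegative on $V_0$ and vanishes at $\hat v$, so it vanishes on $V_0$. Thus

$$K\subset S_v(0)\quad\text{for all }v\in V_0.\tag{4.1}$$

*Step 1: $K$ is a subspace.* Let $h\in K^\circ$. For $y\in X(w_0)\cap\mathbb B_\nu(0)$ put $e:=y-x_0$ and $\Delta(y):=J(y,w_0,\hat v)-J(x_0,w_0,\hat v)$. For such $y$ near $x_0$, relations (3.1), (2.1), and Taylor's formula give

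$$\|e\|^2\le2\sigma\Delta(y),\qquad\operatorname{dist}(A_0e;C)=O(\|e\|^2),\qquad\langle c_{\hat v},e\rangle=\Delta(y)+O(\|e\|^2).$$

Since $K=\{u\mid A_0u\in C,\ \langle c_{\hat v},u\rangle\le0\}$, the bound (2.3) yields

$$\langle h,e\rangle\le\|h\|\operatorname{dist}(e;K)\le\rho\,\Delta(y)$$

for some $\rho$. Outside a neighborhood of $x_0$, the function $\Delta$ has a positive lower bound, by compactness and uniqueness of the minimizer. After enlarging $\rho$, the inequality $\langle h,e\rangle\le\rho\Delta(y)$ therefore holds on all of $X(w_0)\cap\mathbb B_\nu(0)$.

For small $t>0$, the point $x_0$ thus minimizes $J(\cdot,w_0,\hat v+th)$ on this set. By the first assertion of Lemma 3.5, $\hat v+th\in V_0$. Now (4.1) gives $h\perp K$. Hence $K^\circ=K^\perp$, and $K$ is a subspace.

*Step 2: $\dim K\ge\dim A^{-1}L$.* For $u\in A^{-1}L$, invariance of $C$ under $L$ gives

$$u\in K+u=S_{\hat v}(-A_0u)=S_{\hat v}\big((A-A_0)u\big)\subset K+\kappa\|A-A_0\|\,\|u\|\,\mathbb B.$$

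Since $\kappa\|A-A_0\|<1$ for small $(x_0,w_0)$, it follows that $A^{-1}L\cap K^\perp=\{0\}$.

*Step 3: $A_0K\subset L$.* Let $p\in C$. By (3.3) there are $(x_t,w_t)\to(x_0,w_0)$ as $t\downarrow0$ with $\Phi(x_t,w_t)=z_0+tp\in E$. By Lemma 3.5, $x_t=x(w_t,v_t)$ with $\|v_t\|\le\varepsilon$. Along a sequence, $v_t\to v\in V_0$.

If $p+A_0u\in C$, then $\Phi(x_t+tu,w_t)$ is within $o(t)$ of $E$. By Lemma 3.3(i), $X(w_t)$ contains a point $x_t+tu+o(t)$. Optimality of $x_t$ then gives $\langle c_v,u\rangle\ge0$. This shows that $p\in E_v$.

By (4.1) we also have $A_0K\subset E_v$. The cone $E_v$ is fibered with respect to $A_0$, so Lemma 2.2(i) gives $p+A_0K\subset E_v\subset C$. As $p\in C$ was arbitrary and $K$ is a subspace, $A_0K\subset L$.

Steps 2 and 3 give $\dim A_0^{-1}L\ge\dim K\ge\dim A^{-1}L$. ∎

For $L\in\mathcal L$ put $R_L:=\operatorname{rge}P_LA$, and let $Q_L$ be the orthogonal projector onto $R_L$. Then $Q_L=Q_LP_L$ and $\ker Q_LA=A^{-1}L$. For small $(x,w)$, the matrix $Q_L\nabla_x\Phi(x,w)$ maps onto $R_L$.

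**LEMMA 4.2 (smooth manifolds in $X(w)$).** *Let LSC and ORC hold. Let $(x,w)$ be small, with $z:=\Phi(x,w)\in E$ and $L=L(z)$. Then every $y$ near $x$ with $Q_L\Phi(y,w)=0$ satisfies $\Phi(y,w)\in L\cap E$.*

*Proof.* Since $\nabla\Phi$ is surjective, $N:=\{(y,w')\mid P_L\Phi(y,w')=0\}$ is a $\mathcal C^2$ manifold near $(x,w)$. By (2.2), its points near $(x,w)$ satisfy $\Phi(y,w')\in E$ and $L(\Phi(y,w'))=L$. By ORC, the differential of the projection $N\ni(y,w')\mapsto w'$ has a kernel of constant dimension $s:=\dim A^{-1}L$ there.

By the constant rank theorem, $\{y\mid P_L\Phi(y,w)=0\}$ is an $s$-dimensional manifold near $x$. It lies in the $s$-dimensional manifold $\{y\mid Q_L\Phi(y,w)=0\}$, so the two coincide near $x$. ∎

Put $q(u):=\nabla^2_{xx}\Phi(0,0)(u,u)\in\mathbb R^m$.

**LEMMA 4.3 (curvature along the strata).** *Let LSC and ORC hold, and let $L\in\mathcal L$ and $u\in A^{-1}L$. Then there is $\xi\in\mathbb R^n$ such that $q(u)-A\xi\in L$ and*

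$$\langle u,H(\lambda)u\rangle=\langle u,\nabla^2_{xx}\varphi_0(0,0)u\rangle-\langle c,\xi\rangle\quad\text{for all }\lambda\in\Lambda_L.\tag{4.2}$$

*Suppose in addition that $\bar x=0$ is fully stable and that, for some $\sigma>0$, the mappings $x(w,\cdot)$ with small $w$ are $\sigma$-Lipschitz on a fixed neighborhood of zero. Then $\langle u,H(\lambda)u\rangle\ge\|u\|^2/\sigma$.*

*Proof.* Let $L=L(z)$ with $z\in E$. By (3.3) choose $(x_k,w_k)\to0$ with $\Phi(x_k,w_k)=z/k$, and note that $L(z/k)=L$. Put $A_k:=\nabla_x\Phi(x_k,w_k)$, and choose $u_k\to u$ with $Q_LA_ku_k=0$. Let $q_k:=\nabla^2_{xx}\Phi(x_k,w_k)(u_k,u_k)$. The least-norm solutions $\xi_k$ of $Q_LA_k\xi_k=Q_Lq_k$ converge to some $\xi$.

The implicit function theorem gives a curve

$$\gamma_k(t)=x_k+tu_k-\tfrac12t^2\xi_k+o(t^2)\quad\text{with}\quad Q_L\Phi(\gamma_k(t),w_k)=0.$$

By Lemma 4.2, $\Phi(\gamma_k(t),w_k)\in L\cap E$ for small $|t|$. The terms of order $t^2$ give $q_k-A_k\xi_k\in L$, and so $q(u)-A\xi\in L$. For $\lambda\in\Lambda_L$ it follows that $\langle\lambda,q(u)\rangle=\langle\lambda,A\xi\rangle=-\langle c,\xi\rangle$, which is (4.2).

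Under full stability, Lemma 3.5 gives $x_k=x(w_k,v_k)$ with $v_k\to0$. Expanding (3.1) along the feasible curve $\gamma_k$, we obtain

$$\langle u_k,\nabla^2_{xx}\varphi_0(x_k,w_k)u_k\rangle-\langle\nabla_xJ(x_k,w_k,v_k),\xi_k\rangle\ge\|u_k\|^2/\sigma.$$

It remains to let $k\to\infty$. ∎

The next lemma is the key to sufficiency. Although $E$ is nonconvex, the midpoint of the images of two points of $X(w)$ lies in $E$ up to an error that is negligible at second order.

**LEMMA 4.4 (midpoint estimate).** *Let LSC and ORC hold. Let $x_k^\pm\in X(w_k)$ with $(x_k^\pm,w_k)\to0$, $\delta_k:=\|x_k^+-x_k^-\|>0$, and $(x_k^+-x_k^-)/\delta_k\to u$. Let $z_k$ be the midpoint of $z_k^\pm:=\Phi(x_k^\pm,w_k)$. Then there is $L\in\mathcal L$ such that $Au\in L$ and, along a subsequence,*

$$\operatorname{dist}(z_k+\delta_k^2\,l;E)=o(\delta_k^2)\quad\text{for every }l\in L.\tag{4.3}$$

*Proof.* Let $x_k$ be the midpoint of $x_k^\pm$, and put $d_k:=x_k^+-x_k^-$. By Taylor's formula,

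$$\Phi(x_k,w_k)=z_k-\tfrac18\delta_k^2q(u)+o(\delta_k^2),\qquad\nabla_x\Phi(x_k,w_k)d_k=z_k^+-z_k^-+o(\delta_k^2).\tag{4.4}$$

For a tangent cone $C$ to $E$ define

$$r_k(C):=\|P_{\operatorname{lin}C}(z_k^+-z_k^-)\|+\delta_k^2.$$

Call $C$ *admissible* if, along some subsequence, $z_k^\pm\in C$ and the sets $E$ and $C$ coincide on balls $\mathbb B_{\rho_k}(z_k)$ with $\rho_k/r_k(C)\to\infty$. The cone $E=T_E(0)$ is admissible.

Choose an admissible $C$ for which $L:=\operatorname{lin}C$ has the largest dimension, and pass to its subsequence. Write $P:=P_L$ and $r_k:=r_k(C)$. The cone $C$ is fibered by Lemma 2.2(ii). Every tangent cone $C'$ to $C$ is a tangent cone to $E$, it is invariant under $L$, and it satisfies $r_k(C')\le r_k$.

*Step 1: $\|Pz_k\|=O(r_k)$.* Otherwise $a_k:=\|Pz_k\|$ satisfies $a_k/r_k\to\infty$ along a subsequence. We may assume that $Pz_k/a_k$ converges to a unit vector $\zeta\perp L$. The points $Pz_k^\pm/a_k\in C$ have the same limit, so $\zeta\in C$.

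The cones $C$ and $C':=T_C(\zeta)$ coincide near $\zeta$, and both are invariant under $L$. Hence for some $\varepsilon>0$ they coincide on $\mathbb B_{\varepsilon a_k}(z_k)$ for large $k$, and this ball contains $z_k^\pm$. Thus $C'$ is admissible, with radii $\min\{\rho_k,\varepsilon a_k\}$. But $\operatorname{lin}C'\supset L+\mathbb R\zeta$, contrary to the choice of $C$.

After passing to a subsequence, we now have $Pz_k^\pm/r_k\to\zeta^\pm\in C$. Let $\zeta$ denote the midpoint of $\zeta^\pm$.

*Step 2: $\zeta^+-\zeta^-\in\operatorname{rge}A+L$.* Put $z_k':=z_k-Pz_k\in L$. By Step 1, (4.4), and (3.3), there are

$$(x_k',w_k')=(x_k,w_k)+O(r_k)\quad\text{with}\quad\Phi(x_k',w_k')=z_k'.$$

Since $\|z_k'-z_k\|=o(\rho_k)$, the sets $E$ and $C$ coincide near $z_k'$. Hence $z_k'\in E$ and $L(z_k')=L$.

By ORC, the matrices $A_k:=\nabla_x\Phi(x_k',w_k')\to A$ satisfy $\operatorname{rank}PA_k=\operatorname{rank}PA$. Therefore any limit of vectors from $\operatorname{rge}PA_k$ belongs to $\operatorname{rge}PA$. By (4.4),

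$$A_kd_k=z_k^+-z_k^-+o(\delta_k^2)+O(r_k\delta_k).$$

So $PA_kd_k/r_k\to\zeta^+-\zeta^-$, and the claim follows. In particular, Lemma 2.2(iii) applies to $\zeta^\pm$, and $\zeta\in C$.

*Step 3: $r_k=O(\delta_k^2)$.* Otherwise $\delta_k^2=o(r_k)$ along a subsequence, and then $\|\zeta^+-\zeta^-\|=1$. Put $C':=T_C(\zeta)$. By Lemma 2.2(iii), $\operatorname{lin}C'$ contains $\zeta^+-\zeta^-$, which is orthogonal to $L$. Thus $\operatorname{lin}C'$ is strictly larger than $L$, and $r_k(C')=o(r_k)$.

The same lemma gives $Pz_k^\pm/r_k\in C'$, and hence $z_k^\pm\in C'$, for large $k$. As in Step 1, the cones $C$ and $C'$ coincide on $\mathbb B_{\varepsilon r_k}(z_k)$ for some $\varepsilon>0$. So $C'$ is admissible with radii $\varepsilon r_k$, which is again a contradiction.

Step 3 gives $PAu=\lim P(z_k^+-z_k^-)/\delta_k=0$. Since $Pz_k/r_k\to\zeta\in C$, for every $l\in L$ we have

$$\operatorname{dist}(z_k+\delta_k^2l;C)=\operatorname{dist}(Pz_k;C)=o(r_k)=o(\delta_k^2).$$

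The nearest points of $C$ lie in $\mathbb B_{\rho_k}(z_k)$ for large $k$, and hence in $E$. This proves (4.3). ∎

## 5. Full stability for mathematical programs with disjunctive constraints.

We can now prove the main result. It is stated for the original, unnormalized data.

**THEOREM 5.1 (characterization of full stability in disjunctive programs under JNC).** *Let $Z$ be a finite union of convex polyhedra, let $\varphi_0$ and $\Phi$ be $\mathcal C^2$ around $(\bar x,\bar w)$ with $\Phi(\bar x,\bar w)\in Z$, and let $\bar v\in\mathbb R^n$. Assume JNC (3.2). Then $\bar x$ is a fully stable local minimizer of (1.1) for $(\bar w,\bar v)$ if and only if LSC, ORC, and DSSOC hold. In this case we also have the following:*

(i) *Near $(\bar w,\bar v)$, the solution $x(w,v)$ is a continuous selection of finitely many $\mathcal C^1$ mappings.*

(ii) *The infimum of the numbers $\sigma$ such that $x(w,v)$ is $\sigma$-Lipschitz in $v$, uniformly in $w$, on some neighborhood of $(\bar w,\bar v)$ equals*

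$$\max\Big\{\frac{\|u\|^2}{\langle u,H(\lambda)u\rangle}\ \Big|\ L\in\mathcal L,\ \lambda\in\Lambda_L,\ 0\ne u\in A^{-1}L\Big\},\tag{5.1}$$

*with the convention $\max\emptyset:=0$.*

*Proof.* We use the normalization of section 3. The necessity of LSC, ORC, and DSSOC follows from Proposition 3.4, Proposition 4.1, and Lemma 4.3, respectively. Lemma 4.3 also shows that (5.1) is a lower bound in (ii). Assume now that the three conditions hold.

*Step 1: the origin is a strict local minimizer for $(w,v)=0$.* Otherwise there are feasible points $0\ne x_k\to0$ with $\varphi_0(x_k,0)\le\varphi_0(0,0)$. By Lemma 3.3(ii) we may take $x_k\in X(0)$. Put $t_k:=\|x_k\|$ and assume that $x_k/t_k\to u$. Then $Au\in E$, and $Au\in L:=L(Au)$ by (2.1). In particular, $\langle c,u\rangle=0$.

Write $q(u)=A\xi+l$ with $l\in L$, as in Lemma 4.3. By (2.2), $l+sAu\in E$ for large $s$. Hence (2.5) gives $\psi(l)=\psi(l+sAu)=0$, and then $\psi(q(u))=-\langle c,\xi\rangle$. Using the Lipschitz continuity of $\psi$, we get

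$$0=\psi(\Phi(x_k,0))=-\langle c,x_k\rangle-\tfrac12t_k^2\langle c,\xi\rangle+o(t_k^2).$$

Together with (4.2), this yields for $\lambda\in\Lambda_L$

$$\varphi_0(x_k,0)-\varphi_0(0,0)=\tfrac12t_k^2\langle u,H(\lambda)u\rangle+o(t_k^2).$$

By DSSOC the right-hand side is positive for large $k$, a contradiction. Fix a small $\nu$ with $M_\nu(0,0)=\{0\}$.

*Step 2: existence and outer semicontinuity.* Let $x\in M_\nu(w,v)\cap X(w)$ with $(x,w)$ small, and let $(w_k,v_k)\to(w,v)$. By Lemma 3.3(i) there are points of $X(w_k)$ that converge to $x$. By compactness, the sets $M_\nu(w_k,v_k)$ are nonempty for large $k$, and all cluster points of their elements lie in $M_\nu(w,v)$.

Applied at $(w,v)=0$, this shows that $M_\nu(w,v)$ is nonempty for small $(w,v)$ and shrinks to $\{0\}$ as $(w,v)\to0$. By Lemma 3.3(ii), $M_\nu(w,v)\subset X(w)$ for small $(w,v)$. Thus $M_\nu$ is outer semicontinuous at all small $(w,v)$.

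*Step 3: uniqueness.* Suppose that $x_k^\pm$ are distinct points of $M_\nu(w_k,v_k)$, where $(w_k,v_k)\to0$. Pass to a subsequence, and adopt the notation of Lemma 4.4 and its proof. For the resulting $L$ and $u$, take $\xi$ from Lemma 4.3. By (4.4),

$$\Phi\big(x_k+\tfrac18\delta_k^2\xi,\,w_k\big)=z_k-\tfrac18\delta_k^2\big(q(u)-A\xi\big)+o(\delta_k^2).$$

By (4.3), this point is within $o(\delta_k^2)$ of $E$. Lemma 3.3(i) then provides feasible points $y_k=x_k+\frac18\delta_k^2\xi+o(\delta_k^2)$. Both $x_k^\pm$ have the cost $m_\nu(w_k,v_k)$, so Taylor's formula and (4.2) give

$$J(y_k,w_k,v_k)=m_\nu(w_k,v_k)-\tfrac18\delta_k^2\langle u,H(\lambda)u\rangle+o(\delta_k^2),\qquad\lambda\in\Lambda_L.$$

By DSSOC this is less than $m_\nu(w_k,v_k)$ for large $k$, which is impossible. Hence $M_\nu(w,v)=\{x(w,v)\}$ for small $(w,v)$, and $x(\cdot,\cdot)$ is continuous by Step 2.

*Step 4: Lipschitz continuity.* For $L\in\mathcal L$ consider the following system in $(x,\mu)\in\mathbb R^n\times R_L$:

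$$\nabla_xJ(x,w,v)+\nabla_x\Phi(x,w)^*\mu=0,\qquad Q_L\Phi(x,w)=0.\tag{5.2}$$

The matrix $A^*$ is injective on $R_L$, and $Q_L$ maps $\Lambda_L$ into itself. So $\Lambda_L\cap R_L$ consists of one point $\lambda_L$, and $(0,\lambda_L)$ solves (5.2) for $(w,v)=0$.

The Jacobian of (5.2) at this solution is $(u,\mu)\mapsto(H(\lambda_L)u+A^*\mu,\ Q_LAu)$. An element of its kernel satisfies $Au\in L$ and $\langle u,H(\lambda_L)u\rangle=0$. Then $u=0$ by DSSOC, and consequently $\mu=0$. By the implicit function theorem, (5.2) has a locally unique $\mathcal C^1$ solution. Denote its first component by $x_L(w,v)$.

Let $(w,v)$ be small, and put $x=x(w,v)$ and $L=L(\Phi(x,w))$. By Lemma 4.2, $x$ is a local minimizer of $J(\cdot,w,v)$ subject to $Q_L\Phi(\cdot,w)=0$. Hence (5.2) holds with some $\mu\in R_L$. This $\mu$ is close to $\lambda_L$, because $A^*$ is injective on $R_L$ and $\mathcal L$ is finite. Therefore $x(w,v)=x_L(w,v)$.

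This proves (i) and the Lipschitz continuity of $x(\cdot,\cdot)$. The function $m_\nu(w,v)=J(x(w,v),w,v)$ is then Lipschitz continuous as well, so the origin is fully stable.

Finally, differentiating (5.2) shows that $\nabla_vx_L(0,0)$ is the orthogonal projection onto $A^{-1}L$ followed by the inverse of the compression of $H(\lambda_L)$ to this subspace. Its norm is at most (5.1). The Lipschitz bound for continuous selections now gives (ii). ∎

When right-hand side perturbations are present, no qualification condition has to be assumed.

**COROLLARY 5.2 (full stability under right-hand side perturbations).** *Let the data be as in Theorem 5.1, but do not assume JNC. Replace the constraint in (1.1) by $\Phi(x,w)+p\in Z$, where $p\in\mathbb R^m$ is an additional parameter with nominal value zero. Then $\bar x$ is fully stable if and only if LSC and DSSOC hold and, for every $L\in\mathcal L$, the dimension of $\nabla_x\Phi(x,w)^{-1}L$ is constant near $(\bar x,\bar w)$. These conditions are also sufficient for full stability in (1.1) itself.*

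*Proof.* The enlarged problem satisfies JNC. Let $z\in E$ and let $(x,w)$ be near $(\bar x,\bar w)$. For small $t>0$, the parameter $p:=\bar z+tz-\Phi(x,w)$ is small and moves the constraint value to $\bar z+tz$, where $L(tz)=L(z)$. Hence ORC takes the stated form. The last claim follows by fixing $p=0$. ∎

Next we show how the main theorem of [14] is recovered.

**COROLLARY 5.3 (the nondegenerate case).** *In the setting of Theorem 5.1, suppose that $\operatorname{rge}A+\operatorname{lin}T=\mathbb R^m$. Then $\bar x$ is fully stable if and only if there is $\bar\lambda\in T^\circ$ with $c+A^*\bar\lambda=0$ such that $K:=T\cap\bar\lambda^\perp$ is convex and $H(\bar\lambda)$ is positive-definite on $A^{-1}(\operatorname{span}K)$.*

*Proof.* Every $p$ has the form $Au+l$ with $l\in\operatorname{lin}T$, where $u$ can be chosen linear in $p$. Then $S(p)=S(0)-u$. So LSC says that $S(0)$ is nonempty and convex.

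Nonemptiness means that $\langle c,\cdot\rangle\ge0$ on $A^{-1}T$. In that case $c\perp A^{-1}(\operatorname{lin}T)$, so $c=-A^*\bar\lambda$ for some $\bar\lambda\perp\operatorname{lin}T$. The above decomposition gives $\bar\lambda\in T^\circ$. Conversely, any $\bar\lambda\in T^\circ$ with $c=-A^*\bar\lambda$ makes $S(0)$ nonempty. For such $\bar\lambda$ we have $S(0)=A^{-1}K$ and $E=K=AS(0)+\operatorname{lin}T$. Thus $S(0)$ is convex exactly when $K$ is.

In this case $\operatorname{lin}T\subset L\subset\operatorname{span}K$ for all $L\in\mathcal L$, and $\operatorname{span}K\in\mathcal L$. Hence ORC is automatic, $\Lambda_L=\{\bar\lambda\}$ for all $L$, and DSSOC takes the stated form. ∎

For convex $Z$ the cone $K$ is always convex. Corollary 5.3 then becomes [14, Theorem 6.6], where $A^{-1}(\operatorname{span}K)$ is the subspace $S_Z$ of that paper for a representation of $\bar\lambda$ with maximal support.

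The following examples show what changes in the degenerate case. In both of them $x,w\in\mathbb R^2$, all reference values are zero, and $\nabla_w\Phi(0,0)$ is the identity, so JNC holds.

*Example* 5.4 (switching and complementarity constraints). Let $Z=\{z\in\mathbb R^2\mid z_1z_2=0\}$ and

$$\varphi_0=\alpha x_1+\beta x_2^2,\qquad\Phi=\big(x_1+w_1,\ x_1+g(x_2)+w_2\big),$$

where $\alpha\ge0$ and $g\in\mathcal C^2$ with $g(0)=g'(0)=0$. If $\alpha=0$, then $S(p)=\{-p_1,-p_2\}\times\mathbb R$, and LSC fails. If $\alpha>0$, then LSC holds with

$$S(p)=\{-\max(p_1,p_2)\}\times\mathbb R,\qquad E=\{z\mid\max(z_1,z_2)=0\}.$$

The family $\mathcal L$ consists of $\{0\}$ and the two axes. ORC means that $g'$ vanishes near zero, and DSSOC then means that $\beta>0$. Thus the origin is fully stable if and only if $\alpha>0$, $\beta>0$, and $g\equiv0$ near zero. We draw three conclusions.

(a) For $\alpha=\beta=1$ and $g=0$, the problem is fully stable but not parametrically prox-regular in the sense of [9, 14]. Indeed, for $w=(t,0)$ with $t>0$, the origin is a stationary point with cost $0$, while the feasible point $(-t,0)$ has cost $-t$. So the characterization in [9] does not apply.

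(b) Replacing $g=0$ in (a) by $g(s)=e^{-1/s^2}$ destroys full stability without changing any derivative at the reference point. Hence ORC cannot be replaced by a condition on these derivatives. A related phenomenon for convex programs was found in [8].

(c) In (b), the two programs obtained by replacing $Z$ with one of the axes are both fully stable. On the other hand, take $g=0$, $\beta=1$, and the complementarity set $Z=\{z\ge0\mid z_1z_2=0\}$. The constraint reads $x_1=-\min(w_1,w_2)$, so the origin is fully stable. Yet each of the two convex pieces of $Z$ gives an infeasible program for some arbitrarily small $w$.

*Example* 5.5 (full stability without CRCQ). Let

$$Z=\{z\mid z_1\ge|z_2|\},\qquad\varphi_0=x_1+x_2^2,\qquad\Phi=\big(x_1+w_1,\ w_2(1+x_2)\big).$$

This is a nonlinear program with two inequality constraints whose gradients in $x$ are $(-1,\pm w_2)$. Both PCQ and CRCQ fail, so neither [14, Theorem 6.6] nor the characterization for nonlinear programs in [12] applies.

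Here $S(p)=\{|p_2|-p_1\}\times\mathbb R$ and $E=\{z\mid z_1=|z_2|\}$. Since $\Phi=0$ forces $w_2=0$ near the origin, all the preimages in ORC are one-dimensional. Also $H(\lambda)=\operatorname{diag}(0,2)$ and $A^{-1}L=\{0\}\times\mathbb R$ for all $L\in\mathcal L$. By Theorem 5.1 the origin is fully stable.

## 6. Full stability in piecewise linear composite models.

Consider finally the function

$$\varphi(x,w)=\varphi_0(x,w)+\theta(\Phi(x,w)),\tag{6.1}$$

where $\theta\colon\mathbb R^m\to(-\infty,\infty]$ is finite at $\bar z$ and its epigraph is a finite union of convex polyhedra. For convex $\theta$ and nondegenerate data, full stability was characterized in [14, Theorem 5.2(a)] and [15]. Here $\theta$ may be nonconvex and discontinuous. Put $\bar\tau:=\theta(\bar z)$ and consider the disjunctive program

$$\text{minimize }\ \varphi_0(x,w)+\tau-\langle v,x\rangle-s\tau\ \text{ over }(x,\tau)\ \text{ subject to }\ (\Phi(x,w),\tau)\in\operatorname{epi}\theta,\tag{6.2}$$

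with nominal tilt $(v,s)=(\bar v,0)$.

**THEOREM 6.1 (full stability in composite models).** *Let $\varphi_0$ and $\Phi$ be $\mathcal C^2$ around $(\bar x,\bar w)$, and let $\theta$ be as above. Then $\bar x$ is fully stable for (6.1) if and only if $(\bar x,\bar\tau)$ is fully stable for (6.2). If (6.2) satisfies JNC, in particular if $\nabla\Phi(\bar x,\bar w)$ is surjective, this happens exactly when LSC, ORC, and DSSOC hold for (6.2).*

*Proof.* By Theorem 5.1 only the first assertion needs proof. Let (6.2) be fully stable with radius $\nu$, and fix $s=0$. Its solution satisfies $\tau=\theta(\Phi(x,w))$, and its optimal value is continuous.

For $(y,w)$ near $(\bar x,\bar w)$, lower semicontinuity gives $\theta(\Phi(y,w))\ge\bar\tau-\nu/2$. If this value is at most $\bar\tau+\nu/2$, then $y$ and this value form a competitor in (6.2). Otherwise, for $v$ near $\bar v$, the cost of $y$ exceeds the optimal value of (6.2). Hence (6.1) is fully stable with a smaller radius.

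Conversely, let (6.1) be fully stable. Choose a ball $U$ around $\bar x$ so small that (3.1) holds for all $y\in U$ and all $(w,v)$ near $(\bar w,\bar v)$. For $(w,v,a)$ near $(\bar w,\bar v,0)$, the mapping

$$y\mapsto x\big(w,\ v-a\nabla_x\varphi_0(y,w)\big)$$

is a contraction of $U$. Its fixed point $\hat x$ is Lipschitz continuous in $(w,v,a)$.

Apply (3.1) at the tilt $v':=v-a\nabla_x\varphi_0(\hat x,w)$, and add Taylor's estimate for $a\varphi_0(\cdot,w)$ at $\hat x$. For small $|a|$ this shows that $\hat x$ is the unique minimizer of $\varphi(\cdot,w)+a\varphi_0(\cdot,w)-\langle v,\cdot\rangle$ on $U$. Moreover,

$$\theta(\Phi(\hat x,w))=m_\nu(w,v')+\langle v',\hat x\rangle-\varphi_0(\hat x,w)$$

is Lipschitz continuous in $(w,v,a)$.

For $s<1$, minimizing the cost in (6.2) over $\tau$ gives $(1-s)\big[\varphi+a\varphi_0-\langle v/(1-s),x\rangle\big]$ with $a=s/(1-s)$. So for parameters near their nominal values, (6.2) has a unique minimizer on $U\times\mathbb R$. It is Lipschitz continuous in the parameters and equals $(\bar x,\bar\tau)$ at their nominal values. Thus (6.2) is fully stable. ∎

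*Remark* 6.2 (limitations and open questions). The necessity part of Theorem 5.1 uses JNC, which provides enough parameters to reach every stratum of $E$. When JNC fails, as it does for tilt stability of a degenerate program, we obtain only the sufficient conditions of Corollary 5.2. In particular, Theorem 5.1 does not subsume the results of [12] for such parameterizations. We also leave open the extension to unions of nonpolyhedral sets, where the local identity (2.1) is lost.
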